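# Nearly Optimal Budget Allocation in Crowd Labeling without a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester who can pay for $T$ crowd labels on $K$ instances has to decide which instance to label next. Chen, Lin and Zhou observed that no allocation policy is optimal for all soft-labels, and they therefore adopted a prior. We ask how far a frequentist optimal policy is from existing. At each vector of soft-labels, our benchmark is the best policy for that vector among those that treat all instances alike and both classes alike. We construct one policy that, with the same budget and at every vector, mislabels only $O(K^{2/3}\log^3(K+T))$ more instances in expectation. The exponent is sharp. For every fixed number $B>1$ of labels per instance, each policy loses $\Omega(K^{2/3})$ at some vector, and the optimistic knowledge gradient policy loses $\Omega(K)$. The exponent is $2/3$ because the labels that are worth buying do not reveal how accurate they are.

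## 1 Introduction

Crowdsourcing services make it cheap to collect many noisy labels for a data set. Some instances are settled by one or two labels, while others divide the crowd almost evenly. A requester with a limited budget should therefore allocate labels sequentially. The right allocation depends on the mix of easy and ambiguous instances. A vote of two to one may deserve more labels in one data set and signal a hopeless instance in another.

Chen, Lin and Zhou [4] describe this mix by a Beta prior. They characterize the optimal policy by dynamic programming (DP) and propose the optimistic knowledge gradient (Opt-KG) policy as an approximation. To justify the prior, they give an example with three instances in which the best action depends on the unknown soft-labels. They conclude that optimality is available only in the Bayesian setting. The example does not say how much is at stake, which leads to our question: *how many more instances must be mislabeled by a policy that has to work for all soft-labels at once?*

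One might expect the answer $\sqrt K$, as in a multi-armed bandit whose arms are stopping rules. However, a requester never observes the reward of a stopping rule, because the true labels stay hidden. Two data sets can produce identically distributed votes under every sensible rule and still call for different rules. To distinguish them, the requester must *audit* some instances by labeling them far beyond what their own accuracy justifies. We show that the resulting loss is $K^{2/3}$, up to logarithmic factors.

In summary, we make three contributions: (1) we give a prior-free policy whose regret is $O(K^{2/3}\log^3(K+T))$ for all soft-labels and all budgets; (2) we prove a lower bound of order $K^{2/3}$ for every fixed budget per instance greater than one; (3) we show that policies without audits, including Opt-KG, have linear regret.

Section 2 defines the model and the benchmark. Section 3 bounds the benchmark by a stopping problem for one instance. Sections 4 and 5 present the policy and the lower bound. Section 6 discusses related works, and Section 7 concludes. Proofs are in the appendix.

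## 2 Binary Labeling in the Frequentist Setting

We use the model of homogeneous noiseless workers from [4]. Instance $i$ has a true label $Z_i\in\{-1,1\}$ and a soft-label
$$\theta_i=\frac{1+Z_i\mu_i}{2}.$$
We call $\mu_i\in[0,1]$ its *clarity*. Each label bought for instance $i$ equals $1$ with probability $\theta_i$ and $-1$ otherwise, independently of the other labels.

A policy $\pi$, which may be randomized, buys at most $T$ labels sequentially and then estimates every $Z_i$. Let $V^\pi(\boldsymbol\mu,\mathbf Z)$ be its expected number of correct estimates. We allow either value of $Z_i$ when $\mu_i=0$. By continuity, excluding this case would not change the regret defined below.

### 2.1 Why we need a symmetric benchmark

In the example of [4, Section 2.1], three instances have received the labels $(1,1)$, $(1,-1)$ and $(1)$, and one label remains. The third instance is preferable to the second only if $\theta_3<1/2$. Acting on this preference requires knowing the answer. If we average over the true labels, the second instance is a best choice for all clarities, by Proposition 3.1 below.

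We therefore compare with *symmetric* policies. These commute with permuting the instances and with exchanging the names of the two classes on any one instance. With a common prior $\mathrm{Beta}(a,a)$ and random tie-breaking, both DP and Opt-KG are symmetric. Define
$$V^*(\boldsymbol\mu)=\sup_{\pi'\text{ symmetric}}V^{\pi'}(\boldsymbol\mu,\mathbf Z),\qquad
\mathrm{Reg}(\pi)=\sup_{\boldsymbol\mu,\mathbf Z}\big[V^*(\boldsymbol\mu)-V^\pi(\boldsymbol\mu,\mathbf Z)\big].$$
The competitor $\pi'$ is chosen separately for each $\boldsymbol\mu$. A symmetric policy has zero regret exactly when it is uniformly optimal among symmetric policies.

Any policy becomes symmetric if we first permute the instances and rename their classes at random. Hence $V^*(\boldsymbol\mu)$ is the optimal Bayes value when the multiset of clarities is known, their order is uniformly random, and the true labels are independent fair signs.

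## 3 Decision Process for a Single Instance

### 3.1 Stage-Wise Rewards

Let $G$ be a distribution on $[0,1]$. An instance is *drawn from $G$* if $\mu\sim G$ and $Z$ is an independent fair sign. Let $S_n$ be the sum of its first $n$ labels. We call $|S_n|$ the *margin* and $x=(n,|S_n|)$ the *state*. The state is sufficient for $\mu$ and evolves as a Markov chain. States of probability zero occur only for $G=\delta_1$, and we give them zero reward and arbitrary fixed transitions.

A *rule* is a bounded, possibly randomized stopping time $\tau$ of this chain, followed by majority vote with a fair coin at ties. At clarity $\mu$, let $A_\tau(\mu)$ be its probability of being correct and let $C_\tau(\mu)=\mathbb E\tau$.

**Proposition 3.1.** *For an instance drawn from $G$, majority vote maximizes the posterior accuracy. One more label in state $x=(n,s)$ increases this accuracy in expectation by*
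$$R_G(x)=\tfrac12\,\mathbb E[\mu\mid x]\,\mathbf 1(s=0).$$
*In particular,*
$$A_\tau(\mu)=\tfrac12+\tfrac\mu2\,\mathbb E\,\#\{n<\tau:S_n=0\}.\tag{1}$$

For Beta priors with integer parameters, the fact that only ties carry a reward is proved in [4]. Since the posterior accuracy lies in $[1/2,1]$, the expected total reward from any state is at most $1/2$.

### 3.2 Optimal Stopping at a Price

In the rest of this section and in Section 4, $K$ exceeds an absolute constant, and $O(\cdot)$ hides absolute constants. Put
$$\epsilon=K^{-1/3},\qquad L=\lceil10\log(K+T)\rceil,\qquad \bar N=2(K+T).$$
An instance is *resolved* at time $\sigma=\min\{n\ge1:S_n^2\ge2nL\}$. Let $\mathcal T_N$ be the set of rules with $\tau\le\min(\sigma,N)$. If each label has price $\lambda$, the net value of a rule and the optimal net value are
$$f_{\tau,\lambda}=A_\tau-\lambda C_\tau,\qquad \psi_G(\lambda,N)=\max_{\tau\in\mathcal T_N}\int f_{\tau,\lambda}\,dG.$$

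Backward induction computes this maximum. Set $u(x)=0$ if $x$ is resolved or has $n\ge N$. At other states, with $x'$ denoting the next state, set
$$q(x)=R_G(x)-\lambda+\mathbb E[u(x')\mid x],\qquad u(x)=\max(q(x),0).$$
The stopping set is $D(G,\lambda,N)=\{x:u(x)=0\}$, and it shrinks as $\lambda$ decreases. Write $q_-=\max(-q,0)$. Summing the identity $u=q+q_-$ along the chain $(X_n)$ gives, for $\tau\in\mathcal T_N$,
$$\psi_G(\lambda,N)-\int f_{\tau,\lambda}\,dG=\mathbb E\sum_{n<\tau}q_-(X_n)+\mathbb E\,u(X_\tau).\tag{2}$$
The first term is the loss from labeling too long, and the second is the loss from stopping too early.

### 3.3 Upper Bound on the Benchmark

Call $(\lambda,N)$ *admissible* if $0<\lambda\le1$, $L\le\lambda N\le2L$ and $N\le\bar N$.

**Proposition 3.2.** *Let $G$ be the empirical distribution of $\mu_1,\dots,\mu_K$. For every admissible pair,*
$$V^*(\boldsymbol\mu)\le\lambda T+K\psi_G(\lambda,N)+O(K^{2/3}L^2).$$

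For independent instances, this is essentially the usual Lagrangian bound. Here the competitor knows the exact multiset, so labeling one instance also teaches it about the others. The proof uses a change of measure to limit the value of this information.

## 4 A Prior-Free Policy

### 4.1 Audits

From now until Section 5, $G$ is the empirical distribution of the clarities. We need to estimate $\int f\,dG$ uniformly over
$$\mathcal F_N=\{f_{\tau,\lambda}:\tau\in\mathcal T_N,\ 0\le\lambda\le2L/N\}.$$
Measuring many clarities precisely would cost too much. Following the multilevel Monte Carlo idea [6], we measure many of them coarsely and use a few precise measurements to correct the bias.

Let $J$ be the least integer with $4^J\ge K^{2/3}$. An *audit with horizon $N$* has groups $k=0,\dots,J$. For group $k$, draw $4^{J-k}$ instances uniformly with replacement, and buy $4^kN$ fresh labels for each draw. Within a draw, let $\hat\mu_l=|S_n|/n$ at $n=4^lN$. Form the signed measure
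$$\widehat\Gamma=\operatorname*{avg}_{\text{group }0}\delta_{\hat\mu_0}+\sum_{k=1}^J\operatorname*{avg}_{\text{group }k}\big(\delta_{\hat\mu_k}-\delta_{\hat\mu_{k-1}}\big).$$
Write $\|H\|_N=\sup_{f\in\mathcal F_N}|\int f\,dH|$. The audit returns a distribution $\widehat G$ that minimizes $\|\widehat G-\widehat\Gamma\|_N$. A minimizer exists, since this quantity depends continuously on the first $N$ moments of $\widehat G$.

**Proposition 4.1.** *For $N\le\bar N$, the audit uses $O(K^{2/3}LN)$ labels and satisfies $\mathbb E\|\widehat G-G\|_N^2=O(L^5\epsilon^2)$.*

### 4.2 Audit and Sweep

The policy lowers the price until the budget runs out. It performs a new audit each time the price has been halved.

> **Algorithm 1: Audit and Sweep**
>
> **Input:** $K$ and $T$.
>
> Put the instances in uniformly random order, each in state $(0,0)$.
>
> **For** levels $j=0,1,2,\dots$:
> 1. Run an audit with horizon $N_j=2^{j+1}L$ to obtain $\widehat G_j$. Audit labels do not change the states.
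> 2. **For** $k=1,\dots,K$, set $\lambda=2^{-j}(1-k/(2K))$. Visit the instances in order, and label each until its state lies in $D(\widehat G_j,\lambda,N_j)$.
>
> Halt at the first label request that would exceed the budget.
>
> **Output:** for each instance, the majority vote of the labels from its completed visits.

**Theorem 4.2.** *For all $K$ and $T$, Algorithm 1 has regret $O\big(K^{2/3}\log^3(K+T)\big)$.*

Labels bought under an early estimate cannot be returned. The key step of the proof is that the harm they cause is at least halved whenever the price is halved, so errors do not accumulate across levels.

**Corollary 4.3.** *Suppose the instances are drawn independently from any distribution of clarities. Then Algorithm 1 is within $O(K^{2/3}\log^3(K+T))$ of the Bayes-optimal policy for that distribution. This includes the DP policy for every prior $\mathrm{Beta}(a,a)$.*

Indeed, given the multiset of clarities, their order and the signs are uniform. The Bayes value is therefore at most $\mathbb E\,V^*(\boldsymbol\mu)$.

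## 5 Lower Bound

**Theorem 5.1.** *Fix $B>1$, and let $T=\lfloor BK\rfloor$ with $K\to\infty$.*

1. *Every policy has regret $\Omega(K^{2/3})$, with a constant depending only on $B$.*
2. *Every policy that never gives an instance more than $n$ labels has regret $\Omega(K)$, with a constant depending only on $B$ and $n$.*

*Both bounds already hold against the Bayes-optimal policies of Corollary 4.3.*

The proof rests on parity. After averaging over $Z$, the probability of a label sequence is an *even* polynomial in $\mu$. By (1), the gain in accuracy is an *odd* polynomial. We can therefore change which of two rules is better without changing the distribution of any short label sequence.

**Corollary 5.2.** *In the setting of Theorem 5.1, Opt-KG with a common Beta prior with positive integer parameters has regret $\Omega(K)$.*

To see this, recall from the appendix of [4] that the Opt-KG index $R^+(a,b)$ is positive and tends to zero as $a+b\to\infty$. At every stage, some instance has at most $B$ labels. The largest index is thus bounded away from zero, and the number of labels per instance is bounded independently of $K$. The same reasoning applies to LSA [18] and FWT [16], whose minimized indices tend to infinity with the number of labels.

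### 5.1 Discussions

Neither symmetry in the benchmark can be dropped. A competitor that uses the true labels scores $K$, while at $\boldsymbol\mu=0$ every policy averages $K/2$.

Next, suppose that the competitor knows which instance has which clarity. Let half of the clarities be $0$ and half be $1$, and let $T=K/2$. This competitor scores $3K/4$. For this empirical distribution, the first label has reward $1/4$ and later labels have none. Proposition 3.2 with $\lambda=1/4$ and $N=4L$ shows that every policy scores at most $5K/8+o(K)$ for some order and signs. Both stronger benchmarks thus force linear regret.

## 6 Related Works

For a known prior, Hu and Frazier [12] derive Lagrangian bounds and an index policy for crowd labeling. Zhang and Frazier [20] study policies with small optimality gaps for many arms, and they report simulations in which the gap of Opt-KG appears to grow linearly. We use the same kind of relaxation, but we have to learn the distribution that enters it.

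Without a prior, our model is the thresholding bandit with aggregate regret. The closest guarantees known to us lose a constant factor in the budget. Tao et al. [18] compete with a policy that knows each clarity but has a constant fraction of the budget. Ouhamma et al. [16] come within a factor of four of a non-adaptive oracle in the error exponent. These bounds are multiplicative, and they remain informative when errors are very rare. Our bound is additive and compares with an adaptive policy that has the full budget. It is most informative when a constant fraction of the instances is mislabeled. Khetan and Oh [14] study the trade-off between budget and accuracy with heterogeneous workers.

Our benchmark comes from the compound decision theory of Robbins [17]. For data given in advance, the gap between permutation-invariant and separable oracles is studied in [10, 8, 9]. Proposition 3.2 is a counterpart for adaptively collected data. Karunamuni [13] studies empirical Bayes testing with sequential components. Moment matching is a standard tool for lower bounds [2, 19], and the exponent $2/3$ is familiar from partial monitoring games in which information must be paid for [3, 1]. To our knowledge, neither bound on the regret of crowd labeling was previously known.

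## 7 Conclusions and Future Works

With a fixed budget $B>1$ per instance, a frequentist optimal policy exists up to $K^{2/3}$ mislabeled instances, apart from logarithmic factors, and this order cannot be improved. Attaining it requires giving some instances an unbounded number of labels.

Several questions remain open. First, our bounds differ by a factor $\log^3K$. Second, the lower bound is for fixed $B$, and the regret may be smaller when $B$ grows with $K$. Third, we have not optimized the constants or the running time of Algorithm 1, and we have not tested it on data.

## Appendix

### Proof of Proposition 3.1

Let $y_1,y_2,\dots$ be the labels and let $M_n=\mathbb E[Z\mid y_1,\dots,y_n]$. For each $\mu$, the likelihood weakly favors the sign of $S_n$. Hence $M_nS_n\ge0$, and $M_n=0$ when $S_n=0$. Majority vote is therefore optimal, with accuracy $(1+|M_n|)/2$.

If $S_n\ne0$, both $M_n$ and $M_{n+1}$ have weakly the sign of $S_n$. The martingale property then gives zero expected gain. If $S_n=0$, then $|M_{n+1}|=y_{n+1}M_{n+1}$, whose conditional mean is $\mathbb E[Zy_{n+1}\mid x]=\mathbb E[\mu\mid x]$. Summing the rewards with $G=\delta_\mu$ gives (1). ∎

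### Properties of the Stopping Rules

**Lemma A.1.** *For every $(\mu,Z)$, outside an event of probability at most $\delta=2(K+T)^{-9}$:*

1. *if $\sigma\le\bar N$, the majority at time $\sigma$ is correct;*
2. *$\mu^2\min(\sigma,\bar N)\le9L$.*

**Proof.** By Hoeffding's inequality, except with probability $\bar Ne^{-L}\le\delta$, we have $ZS_n>n\mu-\sqrt{2nL}$ for all $1\le n\le\bar N$. This gives the first claim. It also gives $ZS_n>\sqrt{2nL}$ whenever $n\le\bar N$ and $n\mu^2\ge8L$, which implies the second. ∎

**Lemma A.2.** *Let $N\le\bar N$ and $f\in\mathcal F_N$, and put $g(\varphi)=f(\sin\varphi)$ on $[0,\pi/2]$. Then*
$$|g^{(k)}(\varphi)|=O(LN^{k/2})\quad(k=1,2,3),\qquad |g'(\varphi)|=O(L^{3/2}/\varphi).$$

**Proof.** Take $Z=1$, and let $c$ indicate a correct answer. Then $g=\mathbb E[c-\lambda\tau]$ with $|c-\lambda\tau|\le3L$. The square roots of the probabilities of the $2^N$ label sequences form the vector
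$$v(\varphi)=\big(\sin(\tfrac\pi4+\tfrac\varphi2),\ \cos(\tfrac\pi4+\tfrac\varphi2)\big)^{\otimes N}.$$
Thus $g=\langle v,\Delta v\rangle$ for a fixed diagonal matrix $\Delta$ of norm at most $3L$.

We have $\langle v(\varphi),v(\varphi')\rangle=\cos^N((\varphi-\varphi')/2)$. This is the characteristic function of $W/2$, where $W$ is a sum of $N$ fair signs. Differentiation gives $\|v^{(k)}\|^2=\mathbb E(W/2)^{2k}=O(N^k)$, and Leibniz's rule gives the first bound.

For $\varphi<\pi/2$, the score of one label with respect to $\varphi$ has mean zero and variance one. The score at time $\tau$ therefore has second moment $\mathbb E\tau$. By Cauchy–Schwarz, $|g'|\le3L\sqrt{\mathbb E\tau}$. Lemma A.1 gives $\mathbb E\tau\le10L/\mu^2$, and $\mu\ge2\varphi/\pi$. The endpoint follows by continuity. ∎

### Proof of Proposition 3.2

Fix a policy, and give the clarities a uniformly random order and fair signs. Put $\varphi_i=\arcsin\mu_i$. Call an instance *easy* if $\varphi_i^2>\lambda/(2\epsilon)$ and *hard* otherwise. Let $K'$ be the number of hard instances. We condition on the positions and parameters of the easy instances and count them all as correct. If $K'=0$, only Step 4 is needed, with $\tau=0$.

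**Step 1: Change of measure.** Consider the grid that starts at $0$ and steps from $\phi$ to $\phi+\epsilon\max(\sqrt\lambda,\phi)$. It has $d=O(L/\epsilon)$ points in the hard range. Round each hard angle $\varphi_i$ down to a grid point $\phi_i$, and let $G'$ be the empirical distribution of the clarities $\sin\phi_i$.

The KL divergence from a true label to a rounded one is at most their $\chi^2$ divergence, which is
$$\frac{(\sin\varphi_i-\sin\phi_i)^2}{\cos^2\phi_i}\le(\varphi_i-\phi_i)^2\le b(\phi_i):=\epsilon^2(\lambda+\phi_i^2)\le\epsilon\lambda.$$
If $\phi_i=\pi/2$, the divergence is zero.

Let $P$ be the joint law of the rounded angles, the signs and the transcript. Let $Q$ be the law when the hard instances are drawn independently from $G'$ and generate labels with those clarities. A sample of size $K'$ from $G'$ has empirical distribution exactly $G'$ with probability at least $(K+1)^{-d}$ [5, Section 11.1]. Given this event, its order is uniform. Let $n_i$ be the number of labels bought for instance $i$. The chain rule and convexity of KL give
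$$\mathrm{KL}(P\|Q)\le d\log(K+1)+\mathbb E_P\sum_{\rm hard}b(\phi_i)n_i.$$

Let $c_i$ indicate that instance $i$ is answered correctly. Apply the entropy inequality $\mathbb E_PY\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Y$ to
$$Y=\sum_{\rm hard}\big[\epsilon(c_i-\lambda n_i)+b(\phi_i)n_i\big].$$
The terms $\mathbb E_P\,b(\phi_i)n_i$ cancel, leaving
$$\mathbb E_P\sum_{\rm hard}c_i\le\lambda T+O(L^2/\epsilon^2)+\epsilon^{-1}\log\mathbb E_Qe^Y.\tag{3}$$

**Step 2: Separating the instances.** For one instance drawn from $G'$, let $U_n$ be the Snell envelope, with horizon $T$, of
$$\max_{z\in\{-1,1\}}\mathbb E\big[\exp\{\epsilon\mathbf 1(Z=z)-(\epsilon\lambda-b(\phi))n\}\,\big|\,y_1,\dots,y_n\big].$$
Majority vote attains the maximum, because it does so for each $\phi$. The expression depends only on the state. Hence some rule $\tau\le T$, with correctness indicator $c$, satisfies
$$U_0=\mathbb E\exp\{\epsilon c-(\epsilon\lambda-b(\phi))\tau\}.$$
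Under $Q$, the hard instances remain independent given the transcript, and each label advances at most one of them. The product of their envelopes is therefore a nonnegative supermartingale. It follows that $\mathbb E_Qe^Y\le U_0^{K'}$.

**Step 3: Bounding $U_0$.** Replace $\tau$ by $\tau'=\min(\tau,\sigma)$, with indicator $c'$. On the good event of Lemma A.1, the exponent does not decrease, since $b\le\epsilon\lambda$. On that event we also have $\phi^2\tau'\le23L$. With $a=\epsilon\lambda(1-\epsilon)$, this gives
$$U_0\le e^{23\epsilon^2L}\,\mathbb Ee^{\epsilon c'-a\tau'}+2\delta.$$

Take an independent integer $\kappa$ with $\Pr(\kappa>n)=e^{-an}$ for $n\ge0$. Let $A$ and $C$ be the mean accuracy and mean cost of the rule $\min(\tau',\kappa)\in\mathcal T_T$. Then $\mathbb Ee^{-a\tau'}=1-(1-e^{-a})C$ and $\mathbb E[c'e^{-a\tau'}]\le A$. Since $1-e^{-a}\ge\epsilon\lambda(1-2\epsilon)$ and $e^\epsilon-1\le\epsilon+\epsilon^2$,
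$$\mathbb Ee^{\epsilon c'-a\tau'}\le1+\epsilon(1-2\epsilon)(A-\lambda C)+3\epsilon^2.$$
Consequently $\epsilon^{-1}\log U_0\le\psi_{G'}(\lambda,T)+O(\epsilon L)$.

From any state, the optimal rule for $\psi_{G'}(\lambda,T)$ buys at most $1/(2\lambda)$ further labels in expectation, since they can earn at most $1/2$. It thus outlasts each block of $\lceil1/\lambda\rceil\le2/\lambda$ labels with conditional probability at most $1/2$. Truncating it at $N\ge L/\lambda$ loses at most $2^{-\lfloor L/2\rfloor}\le\epsilon$. By (3),
$$V^*(\boldsymbol\mu)\le\lambda T+(K-K')+K'\psi_{G'}(\lambda,N)+O(K^{2/3}L^2).\tag{4}$$

**Step 4: Returning to $G$.** Let $\tau$ attain $\psi_{G'}(\lambda,N)$. Put $n'=\lfloor45L\epsilon/\lambda\rfloor<N$ and $\tilde\tau=\max(\tau,\min(\sigma,n'))\in\mathcal T_N$. By (1), this change does not lower the accuracy at any clarity. It adds at most $45L\epsilon$ to $\lambda C_\tau$.

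An easy instance has $\mu^2\ge\lambda/(5\epsilon)$. On the good event of Lemma A.1, it has $\tilde\tau=\sigma\le n'$ and is answered correctly. Its net value is therefore $1-O(L\epsilon)$.

For a hard instance, Lemma A.2 and $N\le2L/\lambda$ give $|g'(\varphi)|=O(L^{3/2}/\max(\sqrt\lambda,\varphi))$. Undoing the rounding thus changes its net value by $O(L^{3/2}\epsilon)$. Summing over the instances,
$$K\psi_G(\lambda,N)\ge(K-K')+K'\psi_{G'}(\lambda,N)-O(KL^{3/2}\epsilon).$$
Together with (4), this proves the proposition. ∎

### Proof of Proposition 4.1

The audit buys $(J+1)4^JN=O(K^{2/3}LN)$ labels. Since $\|\widehat G-G\|_N\le2\|\widehat\Gamma-G\|_N$, it suffices to bound the error of $\widehat\Gamma$.

Use the coordinate $z=\sqrt N\arcsin\mu$ on $I=[0,\pi\sqrt N/2]$, and write $F(z)=f(\mu)$ for $f\in\mathcal F_N$. By Lemma A.2, the first three derivatives of $F$ are $O(L)$, and $|F'(z)|=O(L^{3/2}/z)$. Hence $\int_I|F'|=O(L^{5/2})$. Integration by parts then gives
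$$\int_I(F'^2+F''^2)\le\big(\sup|F'|+\sup|F'''|\big)\int_I|F'|+2\sup|F'F''|=O(L^{7/2}).\tag{5}$$

For $\varphi,\varphi'\in[0,\pi/2]$, concavity of the cosine gives $\cos\frac{\varphi+\varphi'}2\ge\frac12\cos\varphi$. It follows that $|\varphi'-\varphi|\cos\varphi\le\pi|\sin\varphi'-\sin\varphi|$. We also have $\mathbb E(|S_n|/n-\mu)^2\le(1-\mu^2)/n$. Thus $z_k=\sqrt N\arcsin\hat\mu_k$ satisfies
$$\mathbb E(z_k-z)^2\le\pi^24^{-k}.\tag{6}$$
This also holds at $\mu=1$, where the estimate is exact. We now bound three sources of error.

*Bias.* The mean of $\int f\,d\widehat\Gamma$ telescopes to $\mathbb EF(z_J)$. By (6), it differs from $\int f\,dG$ by $O(L2^{-J})=O(L\epsilon)$.

*Group 0.* Its fluctuation is at most $\int_I|F'|$ times the Kolmogorov distance between the empirical and true laws of $z_0$. With $m=4^J$ samples, this distance exceeds $t$ with probability at most $2e^{-2mt^2}$ [15]. The root mean square of the supremum over $f$ is therefore $O(L^{5/2}\epsilon)$.

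*Groups $k\ge1$.* Let $\mathcal H$ be the Hilbert space with squared norm $\int_I(h^2+h'^2)$. Since $I$ has length at least one, $\sup|h|\le2\|h\|_{\mathcal H}$. The difference $F(z_k)-F(z_{k-1})$ is the value at $F'$ of the random functional $h\mapsto\int_{z_{k-1}}^{z_k}h$. By (6), this functional has mean squared norm $O(4^{-k})$.

The centered average of its $4^{J-k}$ independent copies thus has mean squared norm $O(4^{-J})$. The groups are independent, so their sum has mean squared norm $O(J\epsilon^2)$. By (5) and $J\le L$, the root mean square of the supremum over $f$ is $O(L^{9/4}\epsilon)$. ∎

### Proof of Theorem 4.2

The regret is at most $K$, so we may assume that $K$ is large. Level $j\ge1$ starts only if $N_{j-1}\le T$. Only levels with $N_j\le\bar N$ can therefore be reached, and there are at most $L$ of them.

Generate the audits of all these levels in advance. Independently, give each instance a stream of labels for the sweeps and a tie-breaking coin. Put $e=\max_j\|\widehat G_j-G\|_{N_j}$. Proposition 4.1 gives $\mathbb Ee=O(L^3\epsilon)$. We condition on the audits.

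**Step 1: Every sweep implements a nearly optimal rule.** Ignore the budget for now. After the sweep at price $\lambda$ in level $j$, each instance has followed the same rule $\tau_\lambda\in\mathcal T_{N_j}$. Define its deficit by
$$d(\lambda)=\psi_G(\lambda,N_j)-\int f_{\tau_\lambda,\lambda}\,dG.$$
We regard the start as the end of level $-1$, with price $1$, horizon $L$ and $\tau_1=0$. Rewards are at most $1/2$, so $d(1)=0$.

Let $\tau^-=\tau_{2^{-j}}$ be the rule at the start of level $j$. The stopping sets within a level are nested. Hence $\tau_\lambda$ is the first entry into $D(\widehat G_j,\lambda,N_j)$ at or after $\tau^-$. By (2), it is the best rule under $\widehat G_j$ among the rules $\tau\ge\tau^-$ in $\mathcal T_{N_j}$. Under $G$, the best such rule has deficit $\mathbb E\sum_{n<\tau^-}q_-(X_n)$, where $q$ is computed for $(G,\lambda,N_j)$. So $d(\lambda)$ exceeds this sum by at most $2e$.

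Now
$$\frac{q_-(x)}{\lambda}=\max\Big(0,\ 1-\frac{R_G(x)+\mathbb E[u(x')\mid x]}{\lambda}\Big)$$
can only decrease when the price falls or the horizon grows. Applying (2) at the end of level $j-1$, we obtain
$$d(\lambda)\le2^j\lambda\,d(2^{-j})+2e.$$
In particular, $d(2^{-j-1})\le d(2^{-j})/2+2e$. By induction $d(2^{-j})\le4e$, and hence $d(\lambda)\le6e$ at every price. All pairs $(\lambda,N_j)$ in use are admissible, so Proposition 3.2 gives
$$K\int f_{\tau_\lambda,\lambda}\,dG\ge V^*(\boldsymbol\mu)-\lambda T-6Ke-O(K^{2/3}L^2).\tag{7}$$

**Step 2: Concentration.** Let $Y_i(\lambda)$ be the correctness indicator minus $\lambda\tau_\lambda$ for the $i$-th instance in the random order. It lies in an interval of length $3L$.

Apply Hoeffding's inequality to the labels given the order. Then apply its version for sampling without replacement [11] to the conditional means. There are $O(K^2L)$ pairs of a price and a position $k$. By a union bound, with probability at least $1-1/K$, all of them satisfy
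$$\Big|\sum_{i\le k}Y_i(\lambda)-k\int f_{\tau_\lambda,\lambda}\,dG\Big|=O(L^{3/2}\sqrt K).\tag{8}$$

**Step 3: The end of the budget.** Suppose the algorithm halts in level $j$, after completing $k$ visits of the sweep at price $\lambda$. If it halts during an audit, take the next sweep and $k=0$. Let $\lambda'>\lambda$ be the preceding price.

The audits and the unfinished visit have used $O(K^{2/3}LN_j)$ labels, and $\lambda N_j\le2L$. All other labels belong to completed visits. The number of correct answers is therefore at least
$$\sum_{i\le k}Y_i(\lambda)+\sum_{i>k}Y_i(\lambda')+\lambda T-O(K^{2/3}L^2).$$
Moreover, $T\le KN_j+O(K^{2/3}LN_j)$, so $(\lambda'-\lambda)T\le\lambda T/K=O(L^2)$.

On the event (8), apply (7) at both prices with weights $k/K$ and $1-k/K$. This gives at least $V^*(\boldsymbol\mu)-6Ke-O(K^{2/3}L^2)$ correct answers. The failure of (8) costs at most one in expectation. Averaging over the audits completes the proof. ∎

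### Proof of Theorem 5.1

In this proof, rules need not stop at $\sigma$, and constants may depend on $B$. The *index* $\nu_G(x)$ is the supremum of expected reward divided by expected number of labels, over bounded stopping times that start at $x$ and buy at least one label. It is the undiscounted Gittins index [7].

Suppose that $R_G(n,0)\to0$. Then the stopping problem at a price $\lambda>0$ is finite, and $q(x)$ has the sign of $\nu_G(x)-\lambda$. By (2), a rule is optimal if it continues where $\nu_G>\lambda$ and stops where $\nu_G<\lambda$.

**Lemma A.3.** *For every $B>1$, there are a distribution $G$ with support $[0,1]$ and $R_G(n,0)\to0$, a price $\lambda>0$, and two rules $\tau_+,\tau_-\ge1$ with the following properties. Both rules are optimal at price $\lambda$ under $G$, both have mean cost $B$, and $A_{\tau_+}\ne A_{\tau_-}$ as polynomials.*

**Proof.** We perturb a point mass so that two reachable states have index exactly $\lambda$.

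*The point mass.* For an integer $r\ge1$, put
$$\rho=\min\{n:|S_n|\ge r\},\qquad\rho'=\min\{n>r:|S_n|\ge r\}.$$
We choose $r$ and $\mu_0\in(0,1)$ so that $\mathbb E\rho<B<\mathbb E\rho'$ at clarity $\mu_0$. If $B\le2$, take $r=1$ and $\mu_0=1/2$. Otherwise take $r=\lceil B\rceil-1$. Then $\mathbb E\rho$ varies continuously from $r^2>B$ to $r<B$ as the clarity goes from $0$ to $1$, while $\mathbb E\rho'\ge\mathbb E\rho+2^{1-r}$. A suitable $\mu_0$ therefore exists. Fix $n_1\ge2r$ with $\mathbb E\min(\rho',n_1)>B$.

Under $\delta_{\mu_0}$, the index depends only on the margin $s$. Call it $\nu_s>0$. From margin $s\ge1$, nothing is earned before the margin reaches $s-1$. An expected reward $w\le1/2$ thus requires at least $1+w/\nu_{s-1}$ labels on average. Hence $1/\nu_s\ge2+1/\nu_{s-1}$, and $\nu_s$ is strictly decreasing. Fix $\bar\nu\in(\nu_r,\nu_{r-1})$.

*The perturbation.* Consider
$$G\ \propto\ \delta_{\mu_0}+\alpha\delta_1+\beta\delta_0+\eta\,\mathrm{Uniform}[0,1].$$
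Each index is a supremum of continuous functions of $(\alpha,\beta,\eta)$, so it is lower semicontinuous. Hence there is $\alpha_0\in(0,1]$ such that, for all $\alpha,\beta,\eta\in[0,\alpha_0]$,
$$\mathbb E_G\rho<B<\mathbb E_G\min(\rho',n_1),\qquad \nu_G(n,s)>\bar\nu\quad(s<r,\ n\le n_1).\tag{9}$$

Let $x_k=(r+2k,r)$. For $k\ge1$, both labels have occurred at $x_k$, so its index does not depend on $\alpha$.

First take $\eta=0$. From $x_k$, the clarities $0$ and $1$ earn no reward. Raising the posterior odds of either against $\mu_0$ by $p$ raises $1/\nu_G(x_k)$ by at least $2p$. This is because each stopping time buys at least one label and earns at most $1/2$ under $\mu_0$.

In particular, the index $\nu'$ of $x_0$ at $(\alpha,\beta)=(\alpha_0,0)$ satisfies $0<\nu'<\nu_r$. By lower semicontinuity, we can fix $\beta\in(0,\alpha_0]$ with $\nu_G(x_1)>\nu'$. The odds of $0$ against $\mu_0$ at $x_k$ are proportional to $(1-\mu_0^2)^{-k}$, which increases strictly in $k$. Therefore
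$$\begin{gathered}
\nu_G(x_0)\big|_{\alpha=\alpha_0}<\nu_G(x_1)<\nu_G(x_0)\big|_{\alpha=0},\\
\nu'<\nu_G(x_1)<\bar\nu,\qquad\nu_G(x_k)<\nu_G(x_1)\quad(k\ge2).
\end{gathered}\tag{10}$$

For $k\ge1$, uniformly in $\alpha$ and $\eta$,
$$R_G(2k,0)\le\frac1{2\beta}\Big((1-\mu_0^2)^k+\frac1{2k+2}\Big)\to0.$$
Thus $\max(\nu_G(x),\nu'/2)$ equals $\nu'/2$ outside a fixed finite set of states. On that set, it is a maximum over finitely many stopping times and is continuous in $(\alpha,\eta)$. So (10) persists for some $\eta\in(0,\alpha_0]$. By the intermediate value theorem, some $\alpha\in(0,\alpha_0)$ then gives $\nu_G(x_0)=\nu_G(x_1)=:\lambda$.

*The two rules.* Let $\tau(p,p')$ continue where $\nu_G>\lambda$, with probability $p$ at $x_0$, and with probability $p'$ at $x_1$. It stops elsewhere. All these rules are bounded and optimal, and by (9) they buy at least one label.

By (9) and (10), $\tau(0,0)\le\rho$ and $\tau(1,0)\ge\min(\rho',n_1)$. Hence $\tau_+=\tau(p_+,0)$ has mean cost $B$ for some $p_+\in(0,1)$. It reaches $x_1$ with positive probability, through $x_0$ and $(r+1,r-1)$. For small $p'>0$, the mean costs of $\tau(0,p')$ and $\tau(p_+,p')$ therefore lie on opposite sides of $B$. So $\tau_-=\tau(p_-,p')$ has mean cost $B$ for some $p_-<p_+$.

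By (1),
$$2A_\tau(\mu)-1=\mu\sum_kh_k(\tau)\Big(\frac{1-\mu^2}4\Big)^k.$$
Here $h_k(\tau)$ sums, over the tied sequences of length $2k$, the probability that $\tau$ continues past that sequence. No tied sequence of length $2r$ visits $x_1$, and exactly two visit $x_0$. By (9), $h_r(\tau_+)-h_r(\tau_-)=2(p_+-p_-)\ne0$. ∎

With Lemma A.3 in hand, we prove the theorem in three steps.

**Step 1: Two distributions with the same short label sequences.** Fix any $n_0$ such that $\tau_\pm\le n_0$ and $R_G(n,s)\le\lambda/6$ for $n\ge n_0$. Let $h$ be the component of $A_{\tau_+}-A_{\tau_-}$ that is orthogonal in $L^2(G)$ to the even polynomials of degree at most $n_0$. The difference is a nonzero odd polynomial and $G$ has infinite support, so $h\ne0$. Scale $h$ by a positive constant so that $|h|\le1$ on $[0,1]$. Then
$$\gamma=\int(A_{\tau_+}-A_{\tau_-})\,h\,dG\in(0,\tfrac12].$$

For $0\le t\le1/2$, put $dG_\pm=(1\pm th)\,dG$. Averaged over $Z$, the probability of a sequence of $n\le n_0$ labels is an even polynomial in $\mu$ of degree at most $n$. These sequences therefore have the same law under $G$, $G_+$ and $G_-$. At states $x=(n,s)$ with $n<n_0$,
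$$R_{G_\pm}(x)=R_G(x)\pm t\,\omega(x),\qquad\omega(x)=\tfrac12\mathbb E_G[\mu h(\mu)\mid x]\,\mathbf 1(s=0).$$
At later states, $R_{G_\pm}\le3R_G\le\lambda/2$.

Let $P_0$ and $P_\pm$ denote the laws when the $K$ instances are drawn independently from $G$ and $G_\pm$. Put $v=\int A_{\tau_+}dG=\int A_{\tau_-}dG$. Optimality gives $v=\frac12+u(0,0)+\lambda B$.

Under $P_\pm$, run $\tau_\pm$ on the instances in turn. Its mean cost is still $B$. Each instance needs at least one label, so the number left unfinished is at most the excess of the total demand over $T$. This excess has mean at most $2n_0\sqrt K$. The Bayes value is therefore at least
$$Kv\pm tK\int A_{\tau_\pm}h\,dG-2n_0\sqrt K.\tag{11}$$

**Step 2: Long label sequences are costly.** Fix a policy $\pi$. Call a label *early* if it is among the first $n_0$ labels of its instance. Let $M$ be the number of instances that receive more than $n_0$ labels. Let $W$ be the sum of $\omega$ over the states at which early labels are bought, so that $|W|\le n_0K/2$.

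Under each of the three laws, the sum of $R_G-\lambda$ over early labels, plus the sum of $u$ over the current states, is a supermartingale. This holds because early transitions agree and $u=0$ for $n\ge n_0$. Every later label has net reward at most $-\lambda/2$. By Proposition 3.1, the expected number of correct answers of $\pi$ under $P_\pm$ is at most
$$Kv\pm t\,\mathbb E_\pm W-\tfrac\lambda2\,\mathbb E_\pm M.\tag{12}$$
As in Corollary 4.3, $\mathrm{Reg}(\pi)$ is at least the gap to each Bayes value. Taking $t=0$ in (11) and (12) gives
$$\mathrm{Reg}(\pi)\ge\tfrac\lambda2\,\mathbb E_0M-2n_0\sqrt K.\tag{13}$$

**Step 3: Long label sequences are necessary.** Enlarge the transcript by recording $(\mu_i,Z_i)$ when label $n_0+1$ of instance $i$ is requested. The conditional law of this record under $P_\pm$ has density $1\pm th$ with respect to its law under $P_0$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, the record contributes at most $t^2$ to the KL divergence. All other steps have identical conditional laws. Hence $\mathrm{KL}(P_0\|P_\pm)\le t^2\mathbb E_0M$ on transcripts.

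By Pinsker's inequality and the triangle inequality, the transcript laws under $P_+$ and $P_-$ are within total variation $t\sqrt{2\mathbb E_0M}$. Adding the two gaps between (11) and (12) yields
$$2\,\mathrm{Reg}(\pi)\ge tK\big(\gamma-n_0t\sqrt{2\mathbb E_0M}\big)-4n_0\sqrt K.$$
With $t=\gamma/(4n_0\sqrt{1+\mathbb E_0M})$, we obtain
$$\mathrm{Reg}(\pi)\ge\frac{\gamma^2K}{16n_0\sqrt{1+\mathbb E_0M}}-2n_0\sqrt K.\tag{14}$$

If $\mathbb E_0M\ge K^{2/3}$, the first claim follows from (13). Otherwise it follows from (14). For the second claim, choose $n_0\ge n$. Then $M=0$, and (14) is linear in $K$. ∎
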